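# Coupled canonical polyadic decompositions: how many of the tensors are needed for uniqueness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A canonical polyadic decomposition (CPD) of several third-order tensors with one common factor matrix can be unique although none of the individual CPDs is. We ask how many of the tensors may be needed for this, as a function of the coupled rank $R$ alone. If the common factor has full column rank, then $R(R-1)/2$ of the tensors always suffice, and this number is attained. Without that assumption, the worst-case number over the complex field is $2^{\Theta(R^4)}$. The same growth governs uniqueness of the common factor alone, and the number of tensors needed to witness that a coupled rank exceeds $R$. Over the real field there is no bound at all: we show this for the last two problems when $R\ge4$, and for overall uniqueness when $R\ge156$. The lower bounds come from specially constructed collections, not from generic ones.

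**Key words.** coupled decompositions, canonical polyadic decomposition, coupled rank, uniqueness, Helly number, Schubert calculus

**AMS subject classifications.** 15A69, 15A23, 14N15, 52A35

## 1. Introduction

The coupled CPD is a model for data sets that share one mode, such as recordings from different subjects or instruments. The number of tensors can be much larger than the number $R$ of terms. Sørensen and De Lathauwer [15] defined the coupled rank and developed a uniqueness theory for this model. Uniqueness conditions for other coupling patterns followed [2, 4, 6].

A central observation of [15] is that the tensors can cooperate. When the common factor has full column rank, uniqueness holds exactly when every spurious candidate term is excluded by *some* tensor, and different candidates may be excluded by different tensors. This raises a question that, to our knowledge, has not been studied. If a collection has a unique coupled CPD with $R$ terms, how many of its tensors must be kept in order to retain that property? In the language of combinatorial geometry [1], we ask for a Helly number.

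Several earlier ideas bear on the question. For sets defined by equations of bounded degree, Helly numbers are controlled by a dimension count; see [3]. This covers a common factor of full column rank. In general a tensor also imposes inequations on the common factor. Over $\mathbb C$, the existence of some bound can then be deduced from the absence of the finite cover property in algebraically closed fields [10]. We obtain an explicit bound from the degree estimates of [8, 9].

Encoding equations by rank conditions on a single tensor goes back to Håstad [7]. Shitov [14] and Schaefer and Štefankovič [13] encode arbitrary polynomial systems in this way, with a rank that grows with the system. We borrow their use of small determinants for arithmetic. Our problem requires a different construction, because arbitrarily many constraints must act on one factor matrix while $R$ stays fixed.

Section 2 recalls the model and the published results that we use. Section 3 gives (i) the exact answer for a common factor of full column rank and (ii) a general upper bound over $\mathbb C$. Section 4 constructs coupled CPDs with a prescribed set of common factors. Section 5 uses them to obtain (iii) a matching lower bound over $\mathbb C$ and (iv) unboundedness over $\mathbb R$. Section 6 concludes.

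### 1.1. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $\mathbf e_i$ for the standard unit vectors and put $\mathbf E_{ij}=\mathbf e_i\mathbf e_j^T$. The rank of a matrix is $r(\cdot)$, and $\omega(\mathbf w)$ counts the nonzero entries of $\mathbf w$. The tensor $\mathbf M\circ\mathbf c$ has frontal slices $c_k\mathbf M$. Closures are Zariski closures. All collections of tensors are finite.

## 2. Coupled canonical polyadic decomposition

### 2.1. Definitions

An $R$-term coupled polyadic decomposition (PD) of $\mathcal X^{(n)}\in\mathbb F^{I_n\times J_n\times K}$, $n\in\{1,\dots,N\}$, is a representation

$$\mathcal X^{(n)}=\sum_{r=1}^R\mathbf M_r^{(n)}\circ\mathbf c_r,\qquad \mathbf M_r^{(n)}=\mathbf a_r^{(n)}\mathbf b_r^{(n)T},\tag{2.1}$$

over $\mathbb F$, with common factor $\mathbf C=[\mathbf c_1,\dots,\mathbf c_R]$. As in [15], some of the $\mathbf M_r^{(n)}$ may be zero. The least possible $R$ is the coupled rank, and (2.1) is then a coupled CPD.

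Two coupled PDs are *equivalent* if they differ by a permutation of the terms and by scalings $(\mathbf M_r^{(n)},\mathbf c_r)\mapsto(\lambda_r^{-1}\mathbf M_r^{(n)},\lambda_r\mathbf c_r)$. The coupled CPD is *unique* if all coupled CPDs are equivalent. The *common factor is unique* if all of them have the same $\mathbf C$ up to permutation and scaling of columns. We say that a tensor *accepts* $\mathbf C$ if it has a PD with third factor $\mathbf C$.

In a coupled CPD the tuples $(\mathbf M_r^{(1)},\dots,\mathbf M_r^{(N)})$ are linearly independent, since otherwise a term could be eliminated. Hence the columns of $\mathbf C$ are nonzero and span the same space as the mode-3 fibers of the tensors.

### 2.2. Uniqueness for a common factor of full column rank

The following result is [15, Theorem 4.15]. It is stated there over $\mathbb C$, and its proof applies unchanged over $\mathbb R$.

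**Theorem 2.1.** *Let $\mathbf C$ in (2.1) have full column rank, let $R\ge2$, and put $\mathbf E^{(n)}(\mathbf w)=\sum_r w_r\mathbf M_r^{(n)}$. The coupled rank is $R$ and the coupled CPD is unique if and only if for every $\mathbf w$ with $\omega(\mathbf w)\ge2$ there is an $n$ with $r(\mathbf E^{(n)}(\mathbf w))\ge2$.*

In this case $\mathbf C$ determines the $\mathbf M_r^{(n)}$, so the two notions of uniqueness coincide.

### 2.3. Two results from algebraic geometry

The degree of a closed subset of $\mathbb C^d$ is the sum of the degrees of its irreducible components.

**Lemma 2.2** ([9, Proposition 2.3], [8, Lemma 2]). *Let $V\subseteq\mathbb C^d$ be closed. Its intersection with any number of hypersurfaces of degree at most $3$ has degree at most $3^{\dim V}\deg V$. The closure of the image of $V$ under a linear map has degree at most $\deg V$.*

For an $m$-dimensional subspace $P\subset\mathbb C^{2m}$, let $\Omega_k(P)$ be the set of $m$-dimensional subspaces that meet $P$ in dimension at least $k$. This is a Schubert variety of codimension $k^2$, indexed by the square partition $(k^k)$. Let $s_\lambda$ denote the Schur function. Kleiman's transversality theorem [11] and Schubert calculus [5, Section 9.4] give the following.

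**Lemma 2.3.** *Let $\ell k^2=m^2$ and let $P_1,\dots,P_\ell$ be general. Then $\bigcap_i\Omega_k(P_i)$ is finite and disjoint from every $\Omega_{k+1}(P_i)$. Its cardinality is the coefficient of $s_{(m^m)}$ in $s_{(k^k)}^{\,\ell}$.*

## 3. Upper bounds on the number of tensors

### 3.1. Definitions

We consider three numbers, each of which may be infinite. The sizes of the tensors are unrestricted.

- $N^{\rm rank}_{\mathbb F}(R)$ is the least $h$ such that every collection of coupled rank greater than $R$ has a subcollection of at most $h$ tensors with coupled rank greater than $R$.
- $N^{\rm fac}_{\mathbb F}(R)$ is the least $h$ such that every collection with coupled rank $R$ and a unique common factor has a subcollection of at most $h$ tensors with both properties.
- $N^{\rm uni}_{\mathbb F}(R)$ is defined like $N^{\rm fac}_{\mathbb F}(R)$, with uniqueness of the coupled CPD in place of uniqueness of the common factor.

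Table 1 summarizes the results.

**Table 1.** *Worst-case number of tensors needed.*

| | $\mathbf C$ of full column rank, $R\ge2$ (Prop. 3.1) | General, $\mathbb F=\mathbb C$ (Thms. 3.3, 5.2) | General, $\mathbb F=\mathbb R$ (Thms. 5.5, 5.6) |
|---|---|---|---|
| Coupled rank exceeds $R$ | not applicable | $2^{\Theta(R^4)}$ | $\infty$ for $R\ge4$ |
| Common factor unique | $R(R-1)/2$ | $2^{\Theta(R^4)}$ | $\infty$ for $R\ge4$ |
| Coupled CPD unique | $R(R-1)/2$ | $2^{\Theta(R^4)}$ | $\infty$ for $R\ge156$ |

### 3.2. Common factor of full column rank

**Proposition 3.1.** *Suppose that a collection has coupled rank $R\ge2$ and a unique coupled CPD in which $\mathbf C$ has full column rank. Then some subcollection of at most $R(R-1)/2$ tensors has coupled rank $R$ and a unique coupled CPD. The bound is sharp.*

*Proof.* Each $2\times2$ minor of $\mathbf E^{(n)}(\mathbf w)$ is a linear combination of the monomials $w_rw_s$ with $r<s$. Select minors that form a basis for the span of all of them. They come from at most $R(R-1)/2$ tensors and have the same common zeros as all the minors. Theorem 2.1 therefore applies to these tensors.

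For sharpness take $\mathbf C=\mathbf I_R$ and the tensors $\mathbf E_{11}\circ\mathbf e_r+\mathbf E_{22}\circ\mathbf e_s$, $r<s$. Their minors are the $w_rw_s$, so the coupled CPD is unique. If the tensor indexed by $(r,s)$ is omitted, then $\mathbf w=\mathbf e_r+\mathbf e_s$ violates the condition of Theorem 2.1. ∎

### 3.3. Arbitrary common factor over the complex field

**Lemma 3.2.** *Consider complex tensors with $I_n,J_n,K\le R$. Let $Z_n\subseteq\mathbb C^{K\times R}$ be the set of matrices accepted by $\mathcal X^{(n)}$, and put $Z=\bigcap_nZ_n$ and $D=3^{3R^2}$. Then $\deg\overline Z\le D^{R^2}$, and there is an index set $S$ with at most $2D^{R^2}$ elements such that $\bigcap_{n\in S}Z_n\subseteq\overline Z$.*

*Proof.* Let $Y\subseteq\mathbb C^{K\times R}$ be closed and irreducible. The set $Y\cap Z_n$ is the projection of the solution set of the cubic equations (2.1) in $Y\times\mathbb C^{I_n\times R}\times\mathbb C^{J_n\times R}$. This product has degree $\deg Y$ and dimension at most $3R^2$. Hence $Y\cap Z_n$ is constructible and, by Lemma 2.2,

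$$\deg\overline{Y\cap Z_n}\le D\deg Y.\tag{3.1}$$

We prove two claims by induction on $e=\dim Y$. First, $\deg\overline{Y\cap Z}\le D^e\deg Y$. Second, there is an index set $S$ with at most $(1+D+\dots+D^e)\deg Y$ elements such that $Y\cap\bigcap_{n\in S}Z_n\subseteq\overline Z$.

Suppose that every $Y\cap Z_n$ is dense in $Y$. A finite intersection of dense constructible sets is dense, so $\overline{Y\cap Z}=Y$. Both claims then hold, with $S=\emptyset$.

Otherwise choose $n$ such that $Y\cap Z_n$ is not dense. The components of its closure, if there are any, have dimension less than $e$ and total degree at most $D\deg Y$. Apply the induction hypothesis to each component, and let $S$ consist of $n$ and the resulting index sets. This proves both claims.

The lemma is the case $Y=\mathbb C^{K\times R}$. ∎

**Theorem 3.3.** *For every $R\ge1$,*

$$N^{\rm rank}_{\mathbb C}(R)\le2\cdot3^{3R^4},\qquad N^{\rm uni}_{\mathbb C}(R)\le N^{\rm fac}_{\mathbb C}(R)\le4\cdot3^{3R^4}.$$

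*Proof.* A tensor of rank at most $R$ can be compressed in its first two modes so that $I_n,J_n\le R$. This does not change the matrices that it accepts. Let $\mathbb S$ be the span of the mode-3 fibers of the whole collection.

Suppose that the coupled rank exceeds $R$. If one tensor has rank greater than $R$, it is a witness. If $\dim\mathbb S>R$, then at most $R+1$ tensors form a witness. In the remaining case, projection onto $\mathbb S$ turns any coupled PD of a subcollection into one with all $\mathbf c_r\in\mathbb S$. We may thus assume $K\le R$ and apply Lemma 3.2 with $Z=\emptyset$.

Next suppose that the coupled rank is $R$ and the common factor $\mathbf C$ is unique. By the first bound, applied to $R-1$, some subcollection $S_0$ of at most $2\cdot3^{3R^4}$ tensors has coupled rank $R$. (For $R=1$, take one nonzero tensor.) Apply Lemma 3.2 with $\mathbb S$ as third mode to obtain a set $S$. Here $\overline Z$ consists of the matrices $\mathbf C\mathbf P\boldsymbol\Delta$, with $\mathbf P$ a permutation matrix and $\boldsymbol\Delta$ diagonal.

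The subcollection $S_0\cup S$ has coupled rank $R$. The common factor of any of its coupled CPDs has nonzero columns in $\mathbb S$, by subsection 2.1. It therefore lies in $\overline Z$ and equals $\mathbf C\mathbf P\boldsymbol\Delta$ with $\boldsymbol\Delta$ nonsingular.

Finally, suppose that the whole coupled CPD is unique. Take any subcollection with coupled rank $R$ and a unique common factor. Each of its coupled CPDs is equivalent to one with common factor $\mathbf C$. That one extends to the whole collection by using the original terms for the omitted tensors. It is therefore equivalent to the original decomposition of the subcollection. ∎

## 4. Coupled CPDs with a prescribed set of common factors

We now construct collections in which the common factor contains a free matrix $\mathbf G$. Each further tensor imposes a condition on $\mathbf G$ without increasing $R$. The construction works over both fields.

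### 4.1. Rank-1 systems

A *type* is one of the following sets of $m\times m$ matrices, where $m\ge2$:

- the *free type*, consisting of all matrices of rank at most one;
- *row type $i$*, the set $\{\mathbf e_i\mathbf y^T:\mathbf y\in\mathbb F^m\}$;
- *column type $j$*, the set $\{\mathbf y\mathbf e_j^T:\mathbf y\in\mathbb F^m\}$;
- an intersection of two row or column types, which gives $\mathbb F\mathbf E_{ij}$ and $\{\mathbf 0\}$.

**Definition 4.1.** A *rank-1 system* with parameter $\mathbf G\in\mathbb F^{p\times q}$ and $T$ unknowns is given by a coefficient matrix $(\gamma_{st})\in\mathbb F^{Q\times T}$ with $Q\ge q$. A *program* for the system consists of a size $m\ge2$, a vector $\boldsymbol\alpha\in\mathbb F^p$, right-hand sides $\mathbf B_1,\dots,\mathbf B_Q\in\mathbb F^{m\times m}$, and a type for each unknown. A *solution at $\mathbf G$* is a tuple $\mathbf Z_1,\dots,\mathbf Z_T$ of the prescribed types with

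$$\sum_{t=1}^T\gamma_{st}\mathbf Z_t+\Big(\sum_{i=1}^p\alpha_ig_{is}\Big)\mathbf E_{11}=\mathbf B_s,\qquad s\in\{1,\dots,Q\}.\tag{4.1}$$

Here and below, $g_{is}=0$ for $s>q$.

The coefficients $\gamma_{st}$ are the same for all programs. They will be stored in the common factor, and each program will be stored in one tensor.

**Lemma 4.2.** *For every type there are matrices $\mathbf N_1,\dots,\mathbf N_4$ such that $\mathbf Z$ has that type if and only if $\mathbf Z,\mathbf N_1-\mathbf Z,\dots,\mathbf N_4-\mathbf Z$ all have rank at most one.*

*Proof.* Let $\mathbf Z=\mathbf a\mathbf b^T\ne\mathbf 0$. The matrix $\mathbf E_{ij}-\mathbf Z$ has rank at most one exactly when $\mathbf a$ is collinear with $\mathbf e_i$ or $\mathbf b$ is collinear with $\mathbf e_j$. Hence the pair $\mathbf E_{i1},\mathbf E_{i2}$ tests for row type $i$, and the pair $\mathbf E_{1j},\mathbf E_{2j}$ tests for column type $j$. Use two pairs for an intersection, and fill unused positions with zero matrices. ∎

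### 4.2. Realization by tensors

**Lemma 4.3.** *Let $\mathbb V\subseteq\mathbb F^K$ have basis $\mathbf y_1,\dots,\mathbf y_v$. Let $\mathbf h_1,\dots,\mathbf h_d$ be pairwise noncollinear vectors outside $\mathbb V$, and put $R=d+v$. The tensor*

$$\sum_{i=1}^d\mathbf E_{ii}\circ\mathbf h_i+\sum_{l=1}^v\mathbf E_{d+1,d+l}\circ\mathbf y_l\in\mathbb F^{(d+1)\times R\times K}$$

*has rank $R$. It accepts $\mathbf C\in\mathbb F^{K\times R}$ if and only if the columns of $\mathbf C$ are, up to order and scaling, $\mathbf h_1,\dots,\mathbf h_d$ and a basis of $\mathbb V$. The terms are then determined by $\mathbf C$.*

*Proof.* The $R$ lateral slices form a basis of the space $\mathbb U$ spanned by the matrices $\mathbf e_i\mathbf h_i^T$ and $\mathbf e_{d+1}\mathbf y^T$, $\mathbf y\in\mathbb V$. In any PD, the matrices $\mathbf a_r\mathbf c_r^T$ span a space containing $\mathbb U$. So the rank is $R$, and in an $R$-term PD these matrices form a basis of $\mathbb U$. Conversely, a basis of $\mathbb U$ consisting of rank-1 matrices gives a PD and determines the $\mathbf b_r$.

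The nonzero rows of a rank-1 matrix are collinear. Hence the only rank-1 elements of $\mathbb U$ are the multiples of the $\mathbf e_i\mathbf h_i^T$ and the matrices $\mathbf e_{d+1}\mathbf y^T$. The claims follow. ∎

**Proposition 4.4.** *Consider a rank-1 system as in Definition 4.1, and put $R=p+5(T+2q)$. There are matrices $\mathbf C(\mathbf G)$ with $R$ columns and rank at least $p$, a base collection of $2+p(p-1)/2$ tensors, and a tensor $\mathcal X(\Pi)$ for each program $\Pi$, with the following properties.*

(i) *The base collection has coupled rank $R$. For each $\mathbf G$ it has exactly one coupled CPD with common factor $\mathbf C(\mathbf G)$, and every coupled CPD is equivalent to one of these.*

(ii) *For $\mathbf G\neq\mathbf G'$, the matrices $\mathbf C(\mathbf G)$ and $\mathbf C(\mathbf G')$ are not related by permutation and scaling of columns.*

(iii) *The PDs of $\mathcal X(\Pi)$ with third factor $\mathbf C(\mathbf G)$ correspond bijectively to the solutions of $\Pi$ at $\mathbf G$.*

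*Proof.* *The common factor.* Add $2q$ auxiliary unknowns $\mathbf D_j^{(1)},\mathbf D_j^{(2)}$, $j\le q$. Each occurs only in equation $j$, with coefficient $1$. From now on $t$ ranges over all $T+2q$ unknowns. Let the third mode have the basis

$$\mathbf v_i\ (i\le p),\qquad\mathbf w_s\ (s\le Q),\qquad\mathbf z_{tl}\ (t\le T+2q,\ l\le4).$$

The columns of $\mathbf C(\mathbf G)$ are

$$\mathbf c_i=\mathbf v_i+\sum_{j=1}^qg_{ij}\mathbf w_j,\qquad\mathbf d_t=\sum_{s=1}^Q\gamma_{st}\mathbf w_s+\sum_{l=1}^4\mathbf z_{tl},\qquad\mathbf z_{tl}.$$

There are $R$ of them, and the $\mathbf c_i$ are linearly independent. Only $\mathbf c_i$ has a nonzero coordinate along $\mathbf v_i$, which proves (ii).

*The program tensors.* Choose a type for each unknown, with test matrices $\mathbf N_{tl}$ from Lemma 4.2. For matrices $\mathbf A_i$ of rank at most one and arbitrary $\mathbf B_s$, consider

$$\sum_i\mathbf A_i\circ\mathbf v_i+\sum_s\mathbf B_s\circ\mathbf w_s+\sum_{t,l}\mathbf N_{tl}\circ\mathbf z_{tl}.\tag{4.2}$$

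In a PD with third factor $\mathbf C(\mathbf G)$, let $\mathbf Z_t$ be the matrix attached to $\mathbf d_t$. Comparing slices shows that the matrices attached to $\mathbf c_i$ and $\mathbf z_{tl}$ are $\mathbf A_i$ and $\mathbf N_{tl}-\mathbf Z_t$. By Lemma 4.2, such PDs correspond bijectively to tuples of the chosen types with

$$\sum_t\gamma_{st}\mathbf Z_t+\sum_ig_{is}\mathbf A_i=\mathbf B_s\qquad\text{for all }s.\tag{4.3}$$

Define $\mathcal X(\Pi)$ by (4.2), with $\mathbf A_i=\alpha_i\mathbf E_{11}$ and with all auxiliary unknowns of type $\{\mathbf 0\}$. Then (4.3) is (4.1), which proves (iii).

*The base collection.* Let $H$ be the set of all columns $\mathbf d_t$ and $\mathbf z_{tl}$. They are pairwise noncollinear. For $\nu\in\{1,2\}$, let $H_\nu\subset H$ consist of the $5q$ columns that belong to $\mathbf D^{(\nu)}_1,\dots,\mathbf D^{(\nu)}_q$. Put

$$\mathbb V_\nu=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_p,H_\nu).$$

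This space has as a basis the $\mathbf v_i$, the vectors $\mathbf w_1,\dots,\mathbf w_q$, and the $\mathbf z_{tl}$ in $H_\nu$. It contains no element of $H\setminus H_\nu$. The first two base tensors are those of Lemma 4.3 for $H\setminus H_\nu$ and $\mathbb V_\nu$. For every $\mathbf G$, the $\mathbf c_i$ together with $H_\nu$ form a basis of $\mathbb V_\nu$. So both tensors have rank $R$ and exactly one PD with third factor $\mathbf C(\mathbf G)$.

For each pair $i<i'\le p$ we add one tensor (4.2) with $2\times2$ slices. It has $\mathbf A_i=\mathbf E_{11}$ and $\mathbf A_{i'}=\mathbf E_{22}$, and all other $\mathbf A$'s and all $\mathbf B_s$ are zero. The unknown $\mathbf D_j^{(\nu)}$ has type $\mathbb F\mathbf E_{\nu\nu}$, and the original unknowns have type $\{\mathbf 0\}$. Then (4.3) has exactly one solution, namely $\mathbf D_j^{(1)}=-g_{ij}\mathbf E_{11}$ and $\mathbf D_j^{(2)}=-g_{i'j}\mathbf E_{22}$.

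It remains to show that an $R$-column matrix $\mathbf C$ accepted by all base tensors is some $\mathbf C(\mathbf G)$, up to permutation and scaling. Since $H_1\cap H_2=\emptyset$, Lemma 4.3 shows that $\mathbf C$ contains all of $H$, up to scaling. The other $p$ columns lie in

$$\mathbb V_1\cap\mathbb V_2=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_p,\mathbf w_1,\dots,\mathbf w_q).$$

They complete $H_1$ to a basis of $\mathbb V_1$, so their coordinates along the $\mathbf v_i$ form a nonsingular $p\times p$ matrix $\mathbf L$.

In the tensor for the pair $i<i'$, the slices along $\mathbf v_1,\dots,\mathbf v_p$ force the matrix attached to the $l$th of these columns to be

$$(\mathbf L^{-1})_{li}\mathbf E_{11}+(\mathbf L^{-1})_{li'}\mathbf E_{22}.$$

This matrix must have rank at most one. Hence each row of $\mathbf L^{-1}$ has exactly one nonzero entry. After permutation and scaling we have $\mathbf L=\mathbf I_p$, and so $\mathbf C=\mathbf C(\mathbf G)$ for some $\mathbf G$. ∎

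### 4.3. Scalar equations and indispensable tensors

We identify a scalar $z$ with the unknown $z\mathbf E_{11}$ of type $\mathbb F\mathbf E_{11}$. A program can force the scalar to vanish by giving it type $\{\mathbf 0\}$ instead. The first $q$ equations (4.1) can be used to set $q$ scalars equal to the entries of $\boldsymbol\alpha^T\mathbf G$. Any linear equation in scalars, with fixed coefficients and a right-hand side chosen by the program, is of the form (4.1). In particular, a program can assign a constant to a scalar.

**Lemma 4.5.** *An equation $z=xy$ between scalars can be imposed by adding five unknowns to a rank-1 system. Their values are determined by $x$ and $y$.*

*Proof.* Add unknowns $x'\mathbf E_{12}$ and $y'\mathbf E_{21}$ of types $\mathbb F\mathbf E_{12}$ and $\mathbb F\mathbf E_{21}$, and three free unknowns. Impose the linear equations stating that the free unknowns equal

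$$\begin{bmatrix}x&x'\\1&1\end{bmatrix},\qquad\begin{bmatrix}y&1\\y'&1\end{bmatrix},\qquad\begin{bmatrix}z&x'\\y'&1\end{bmatrix},$$

padded with zeros if $m>2$. These matrices have rank at most one exactly when $x'=x$, $y'=y$ and $z=xy$. ∎

**Lemma 4.6.** *Consider a rank-1 system, with $R$ as in Proposition 4.4. Suppose that there are a finite set $\mathcal P$ of programs, programs $\Pi_0,\dots,\Pi_N$, and distinct parameters $\mathbf G_0,\dots,\mathbf G_N$ such that*

(a) *every program in $\mathcal P$ is solvable at every $\mathbf G_j$, and $\Pi_i$ is solvable at $\mathbf G_j$ if and only if $i\ne j$;*

(b) *$\mathbf G_0$ is the only parameter at which all programs in $\mathcal P\cup\{\Pi_1,\dots,\Pi_N\}$ are solvable, and each of them has exactly one solution there.*

*Then $N^{\rm rank}_{\mathbb F}(R)$, $N^{\rm fac}_{\mathbb F}(R)$ and $N^{\rm uni}_{\mathbb F}(R)$ are all at least $N$.*

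*Proof.* Take the base collection together with the tensors of the programs in (b). By Proposition 4.4, this collection has coupled rank $R$ and a unique coupled CPD. A subcollection that omits $\mathcal X(\Pi_j)$, $j\ge1$, accepts both $\mathbf C(\mathbf G_0)$ and $\mathbf C(\mathbf G_j)$. It cannot have both coupled rank $R$ and a unique common factor. This bounds $N^{\rm fac}_{\mathbb F}(R)$ and $N^{\rm uni}_{\mathbb F}(R)$.

Adding $\mathcal X(\Pi_0)$ makes the coupled rank greater than $R$. A subcollection that omits $\mathcal X(\Pi_j)$, $j\ge1$, still accepts $\mathbf C(\mathbf G_j)$. This bounds $N^{\rm rank}_{\mathbb F}(R)$. ∎

## 5. Lower bounds on the number of tensors

Over $\mathbb C$, we let $\mathbf G$ have $\Theta(R^2)$ entries and confine each entry to a finite set of $2^{\Omega(R^2)}$ values. This leaves $2^{\Omega(R^4)}$ candidates, which are then excluded one at a time. Scalar equations do not produce enough values, since only $O(R)$ of them are available. Subsection 5.1 supplies a matrix problem that does.

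### 5.1. A matrix problem with many solutions

The estimate below uses a sum-of-squares argument of the kind employed in [12] to find large Littlewood–Richardson coefficients. For the representation theory, see [5, Chapter 8].

**Lemma 5.1.** *Let $k\ge1$, $m=16k$ and $L=15k$. There are $\mathbf F_1,\dots,\mathbf F_{256}\in\mathbb C^{m\times m}$ such that the set*

$$\mathbb Y=\{\mathbf Y\in\mathbb C^{m\times m}:\ r(\mathbf F_i-\mathbf Y)\le L\ \text{for all }i\}$$

*is finite and has at least $2^{k^2}$ elements. Moreover, its elements have distinct entries $y_{11}$, and for each $\mathbf Y\in\mathbb Y$ and each $i$ the first $L$ rows of $\mathbf F_i-\mathbf Y$ are linearly independent.*

*Proof.* Apply Lemma 2.3 with $\ell=256$. Choose a common complement to the $P_i$ and to the finitely many subspaces in $\bigcap_i\Omega_k(P_i)$. In suitable coordinates, these are then the graphs of matrices $\mathbf F_i$ and $\mathbf Y$. Two such graphs meet in dimension $m-r(\mathbf F_i-\mathbf Y)$. So the intersection is identified with $\mathbb Y$, and $r(\mathbf F_i-\mathbf Y)=L$ for all $\mathbf Y\in\mathbb Y$. Multiplying all matrices on the left and on the right by two general nonsingular matrices gives the last two properties.

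It remains to estimate the coefficient in Lemma 2.3. Let $\delta$ be the coefficient of $s_{(m^{2k})}$ in $s_{(k^k)}^{32}$. Products of Schur functions have nonnegative Schur coefficients, and $s_{(m^m)}$ occurs in $s_{(m^{2k})}^8$. Hence $\mathbb Y$ has at least $\delta^8$ elements.

Let $V$ be the irreducible representation of $GL_{2k}(\mathbb C)$ with highest weight $(k^k,0^k)$. Then $\delta$ is the multiplicity of $\det^{16k}$ in $V^{\otimes32}$. Write $V^{\otimes16}=\bigoplus_\lambda V_\lambda^{\oplus\mu_\lambda}$, where $|\lambda|=16k^2$. Since $V\cong V^*\otimes\det^k$, Schur's lemma gives $\delta=\sum_\lambda\mu_\lambda^2$. By the Cauchy–Schwarz inequality and Cauchy's formula,

$$(\dim V)^{32}\le\delta\sum_{|\lambda|=16k^2}(\dim V_\lambda)^2=\delta\binom{20k^2-1}{4k^2-1}\le\delta\,(5e)^{4k^2}.$$

Weyl's dimension formula gives

$$\dim V=\prod_{1\le i\le k<j\le2k}\frac{k+j-i}{j-i}\ge(3/2)^{k^2}.$$

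Since $(3/2)^{32}>4\cdot10^5$ and $(5e)^4<4\cdot10^4$, we obtain $\delta\ge2^{k^2}$. ∎

### 5.2. The complex field

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $R$, each of $N^{\rm rank}_{\mathbb C}(R)$, $N^{\rm fac}_{\mathbb C}(R)$ and $N^{\rm uni}_{\mathbb C}(R)$ is at least $2^{cR^4}$. With Theorem 3.3, all three are $2^{\Theta(R^4)}$.*

*Proof.* Let $R\ge50000$ and $q=k=\lfloor R/50000\rfloor$. Take $m$, $L$, $\mathbf F_i$ and $\mathbb Y$ from Lemma 5.1, and put $\boldsymbol\Lambda=\operatorname{diag}(1,\dots,m)$.

*Step 1: matrix equations.* Introduce a scalar $\xi$ and the following unknowns, where $i\in\{1,\dots,256\}$:

- $\mathbf Y_r$ of row type $r$, for $1\le r\le m$;
- free unknowns $\mathbf U_{il}$, for $1\le l\le L$;
- $\mathbf V_{ir}$ of row type $r$, for $L<r\le m$;
- $\mathbf W_j$ of column type $j$, for $2\le j\le m$.

These are $258m$ unknowns in all. Impose

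$$\sum_r\mathbf Y_r+\sum_l\mathbf U_{il}=\mathbf F_i,\tag{5.1}$$

$$\sum_rr\,\mathbf Y_r+\sum_ll\,\mathbf U_{il}+\sum_{r>L}\mathbf V_{ir}=\boldsymbol\Lambda\mathbf F_i,\tag{5.2}$$

$$\mathbf Y_1-\sum_j\mathbf W_j-\xi\mathbf E_{11}=\mathbf 0.\tag{5.3}$$

We claim that the solutions correspond bijectively to the matrices $\mathbf Y=\sum_r\mathbf Y_r\in\mathbb Y$, and that $\xi=y_{11}$.

Equation (5.1) implies $\mathbf Y\in\mathbb Y$. Conversely, fix $\mathbf Y\in\mathbb Y$, which fixes the $\mathbf Y_r$. For a given $i$, write $\mathbf U_{il}=\mathbf a_l\mathbf b_l^T$ and collect these vectors in $\mathbf A,\mathbf B\in\mathbb C^{m\times L}$. Then (5.1) reads $\mathbf A\mathbf B^T=\mathbf F_i-\mathbf Y$. Let $\mathbf A_1$ and $\boldsymbol\Lambda_1$ be the leading $L\times L$ blocks of $\mathbf A$ and $\boldsymbol\Lambda$. By Lemma 5.1, $\mathbf A_1$ is nonsingular and $\mathbf B$ has full column rank.

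Since $\sum_rr\mathbf Y_r=\boldsymbol\Lambda\mathbf Y$, the first $L$ rows of (5.2) read

$$\mathbf A_1\boldsymbol\Lambda_1\mathbf B^T=\boldsymbol\Lambda_1\mathbf A_1\mathbf B^T.$$

This holds exactly when $\mathbf A_1$ is diagonal, and we may then scale so that $\mathbf A_1=\mathbf I_L$. There is exactly one factorization of $\mathbf F_i-\mathbf Y$ of this form. Thus the $\mathbf U_{il}$ exist and are unique. The other rows of (5.2) determine the $\mathbf V_{ir}$. Finally, (5.3) determines the $\mathbf W_j$ and gives $\xi=y_{11}$. This proves the claim.

*Step 2: scalar equations.* Using subsection 4.3, add scalars $x$ and $\eta$ and the equations

$$x=\boldsymbol\alpha^T\mathbf G\boldsymbol\beta,\qquad(x-\xi-\theta_1)(\eta+\theta_2)=\theta_3,\tag{5.4}$$

where the program chooses $\boldsymbol\alpha$, $\boldsymbol\beta$ and $\boldsymbol\theta=(\theta_1,\theta_2,\theta_3)$. The first equation needs $8q+1$ unknowns and the second needs nine more. All intermediate unknowns are determined by $\mathbf G$, $\xi$ and $\eta$.

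In total $T=4136k+10$, so $5(T+2q)\le25000k\le R/2$. Put $p=R-5(T+2q)$. Then $p\ge R/2$, and Proposition 4.4 applies with the given $R$.

*Step 3: programs.* Let $\Xi=\{y_{11}:\mathbf Y\in\mathbb Y\}$. For each position $(i,j)$ of $\mathbf G$, take the program with the types and right-hand sides of Step 1, with $\boldsymbol\alpha=\mathbf e_i$, $\boldsymbol\beta=\mathbf e_j$ and $\boldsymbol\theta=(0,1,0)$, and with $\eta$ of type $\{\mathbf 0\}$. Then (5.4) says $g_{ij}=\xi$. This program has exactly one solution if $g_{ij}\in\Xi$, and none otherwise. Let $\mathcal P$ be the set of these $pq$ programs.

List the elements of $\Xi^{p\times q}$ as $\mathbf G_0,\dots,\mathbf G_N$. Choose general $\boldsymbol\alpha$ and $\boldsymbol\beta$, so that the numbers $x_j=\boldsymbol\alpha^T\mathbf G_j\boldsymbol\beta$ are distinct. In the program $\Pi_j$, give all unknowns of Step 1 the type $\{\mathbf 0\}$, set the right-hand sides of (5.1)–(5.3) to zero, and take $\boldsymbol\theta=(x_j,0,1)$. Then (5.4) says $(x-x_j)\eta=1$. This program has exactly one solution if $x\ne x_j$, and none otherwise.

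The hypotheses of Lemma 4.6 hold, and

$$N+1=\operatorname{card}(\Xi)^{pq}\ge2^{k^3p}.$$

Since $k\ge R/10^5$ and $p\ge R/2$, the theorem follows. ∎

We have not tried to optimize the constants. The same construction shows how large a finite ambiguity in the common factor can be.

**Corollary 5.3.** *Consider the complex collections of coupled rank $R$ that have only finitely many common factors, up to permutation and scaling. The largest possible number of common factors is $2^{\Theta(R^4)}$, and this growth is attained with $O(R^2)$ tensors. For a single tensor the number is at most $3^{3R^2}$.*

*Proof.* Reduce to $I_n,J_n,K\le R$ as in Theorem 3.3. Then $\overline Z$ is a finite union of $R$-dimensional linear spaces, and different common factors contribute different spaces. The upper bounds follow from Lemma 3.2 and from (3.1). For the lower bound, take the base collection and the programs in $\mathcal P$ from the proof of Theorem 5.2. ∎

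**Remark 5.4.** Proposition 3.1 has no polynomial analogue even when the rank deficiency $R-r(\mathbf C)$ is bounded by a suitable absolute constant. Take $q=1$, $x=\boldsymbol\alpha^T\mathbf G$, and the equation

$$(x-\theta_1)(\theta_2x+\eta+\theta_3)=\theta_4.$$

Programs for this system can impose $g_i\in\{0,1\}$, by forcing $\eta=0$. They can also impose $x\ne\theta_1$. In both cases solutions are unique. Here $T$ is constant, so $r(\mathbf C(\mathbf G))\ge p=R-O(1)$. Step 3 now gives a unique coupled CPD in which $2^p-1$ tensors are indispensable.

### 5.3. The real field

Over $\mathbb R$ a tensor can exclude an interval of common factors, and arbitrarily many intervals may be needed in a cover. Tensors of size $2\times2\times3$ already have this effect.

**Theorem 5.5.** *For every $R\ge4$, $N^{\rm rank}_{\mathbb R}(R)=N^{\rm fac}_{\mathbb R}(R)=\infty$. This remains true if only common factors of rank $R-1$ occur in the subcollections that retain two fixed tensors.*

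*Proof.* First let $R=4$ and $K=3$. The first fixed tensor is that of Lemma 4.3 for $\mathbf h_1=\mathbf e_1$, $\mathbf h_2=\mathbf e_2$ and $\mathbb V=\operatorname{span}(\mathbf e_1+\mathbf e_2,\mathbf e_3)$. It has rank $4$ and forces $\mathbf C=[\mathbf e_1,\mathbf e_2,\mathbf c_3,\mathbf c_4]$, where $\mathbf c_3,\mathbf c_4$ is a basis of $\mathbb V$.

The second fixed tensor is $\mathbf I_2\circ\mathbf e_3$. Its third slice has rank two, so after scaling $\mathbf c_r=\mathbf e_3+\sigma_r(\mathbf e_1+\mathbf e_2)$ for $r\in\{3,4\}$. The matrices attached to $\mathbf c_3$ and $\mathbf c_4$ are $\mathbf I_2-\mathbf Z$ and $\mathbf Z$, with

$$\det\mathbf Z=0,\qquad\operatorname{tr}\mathbf Z=1.\tag{5.5}$$

The first two slices require $\sigma_3(\mathbf I_2-\mathbf Z)+\sigma_4\mathbf Z$ to be singular, that is, $\sigma_3\sigma_4=0$. Hence the two tensors accept exactly the matrices

$$\mathbf C_x=[\mathbf e_1,\ \mathbf e_2,\ \mathbf e_3,\ \mathbf e_3+x^{-1}(\mathbf e_1+\mathbf e_2)],\qquad x\ne0,$$

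up to permutation and scaling. Different values of $x$ give different common factors.

For $0<a<b$ and $\epsilon=\pm1$, consider the tensor with frontal slices $\mathbf H_1^{-1},\mathbf H_2^{-1},\mathbf I_2$, where

$$\mathbf H_1=\begin{bmatrix}a&0\\0&b\end{bmatrix},\qquad\mathbf H_2=\begin{bmatrix}a&a\\\epsilon a&b\end{bmatrix}.$$

It accepts $\mathbf C_x$ exactly when some $\mathbf Z$ satisfying (5.5) makes both matrices $\mathbf H_i^{-1}-x^{-1}\mathbf Z$ singular. This means $\operatorname{tr}(\mathbf H_1\mathbf Z)=\operatorname{tr}(\mathbf H_2\mathbf Z)=x$. The linear equations give

$$z_{11}=\frac{b-x}{b-a},\qquad z_{22}=\frac{x-a}{b-a},\qquad z_{21}=-\epsilon z_{12},$$

and $\det\mathbf Z=0$ becomes

$$(b-x)(x-a)=-\epsilon(b-a)^2z_{12}^2.$$

So the tensor imposes $x\in[a,b]$ if $\epsilon=-1$, and $x\notin(a,b)$ if $\epsilon=1$.

Impose $x\in[1,N+\tfrac23]$, and impose $x\notin(j-\tfrac23,j+\tfrac23)$ for $j\in\{1,\dots,N\}$. Only $x=N+\tfrac23$ remains, so the common factor is unique. If the $j$th interval is omitted, then $x=j$ is also possible. Adding the interval for $j=N+1$ makes the coupled rank exceed $4$, and the first $N$ intervals are again indispensable. Since $N$ is arbitrary, both numbers are infinite.

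For $R>4$, take $K=R-1$ and add $\mathbf e_4,\dots,\mathbf e_{R-1}$ to the vectors $\mathbf h_i$ of the first tensor. Pad the other tensors with zero slices. In these tensors the matrices attached to the new columns vanish, so the argument is unchanged. Every common factor accepted by the two fixed tensors has rank $R-1$. ∎

In this example only the common factor is unique. For overall uniqueness we return to rank-1 systems.

**Theorem 5.6.** *For every $R\ge156$, $N^{\rm uni}_{\mathbb R}(R)=\infty$.*

*Proof.* Take $q=1$, $x=\boldsymbol\alpha^T\mathbf G$, and the equation

$$y^2=((\theta_3x+\theta_2)x+\theta_1)x+\theta_0,$$

with coefficients chosen by the program. It uses nine scalars and four products. By Lemma 4.5 we have $T=29$, so $R=p+155$ for any $p\ge1$.

Let $\mathcal P$ contain the programs $y^2=-g_i^2$ for $2\le i\le p$, together with

$$y^2=g_1^2(g_1-1),\qquad y^2=g_1^2(N-g_1).$$

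They are all solvable exactly when $\mathbf G=g_1\mathbf e_1$ with $g_1\in\{0\}\cup[1,N]$. Put $\mathbf G_j=j\mathbf e_1$ for $0\le j\le N$. Let $\Pi_0$ be the program $y^2=g_1-1$. For $1\le j\le N$, let $\Pi_j$ be

$$y^2=g_1\big((g_1-j)^2-\tfrac49\big).$$

Condition (a) of Lemma 4.6 holds by substitution. Every $g_1\in[1,N]$ is within $\tfrac12$ of some $j\in\{1,\dots,N\}$, and $\Pi_j$ is then unsolvable. At $\mathbf G_0=\mathbf 0$, each program other than $\Pi_0$ has the single solution $y=0$. So (b) holds as well, and $N$ is arbitrary. ∎

## 6. Conclusion

We have determined how many tensors may be needed to make a coupled CPD of rank $R$ unique. The answer is $R(R-1)/2$ for a common factor of full column rank and $2^{\Theta(R^4)}$ in general over $\mathbb C$. Over $\mathbb R$ the number is unbounded once $R\ge156$, and for uniqueness of the common factor once $R\ge4$.

These results limit the form that an exact uniqueness criterion can take. The sufficient condition of [15, Proposition 4.6] stacks one block for each tensor and asks for full column rank, with at most $2^R$ columns. If such a matrix has $\kappa$ columns and full column rank, then at most $\kappa$ of its blocks already have full column rank. A criterion of this form that is necessary and sufficient for coupled rank $R$ and a unique common factor would therefore need $2^{\Omega(R^4)}$ columns over $\mathbb C$. Over $\mathbb R$, for $R\ge4$, no number of columns depending only on $R$ would be enough.

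We have not determined the constant in the exponent, the real case with $R\le3$, or the smallest $R$ for which Theorem 5.6 holds.
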